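\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[text={16cm,23cm},centering,a4paper]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\hP}{\widehat{\mathbb{P}}}
\newcommand{\hW}{\widehat{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\DD}{\mathbb{D}}
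\newcommand{\BB}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\br}{\bar\rho}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\title{Common Noise under Dispersed Information:\\ Sharp Thresholds and Breakdown of Mean-Field Equilibria\\ for Competitive Investment and Hedging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
We study mean-field games of investment and hedging with relative performance concerns and exponential utility, in which agents receive private signals about common noise that is not yet public. The immersion property then fails, and the peer benchmark cannot be replicated. If signals arrive in $n$ rounds, we prove that an equilibrium exists whenever the mean absolute competition weight is below one, for claims and horizons of any size. This covers all finitely valued signals and a broad class of continuous ones. The exact threshold for uniqueness is $1/(2n)$. It is $1/2$, for every $n$, if the distribution of earlier signals is disclosed in each round. If signals arrive through a random measure of bounded intensity, no smallness condition ensures existence. We construct one model, with a bounded claim and no risk premium, which has no equilibrium for any risk aversion and any mean competition weight in $(0,1)$. The associated game of quadratic hedging remains well-posed.

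\section{Introduction}

We analyze mean-field games (MFGs) of investment and hedging in which agents are differently informed about the risks they share. Insurers use different catastrophe models, and fund managers have different research on the same returns. An agent who is judged against the industry average must then hedge a benchmark whose composition she does not know.

Our starting point is the work of Becherer and Hesse \cite{BH}. For common noise given by Brownian motions and random measures, they show that the game has a unique mean-field equilibrium (MFE) whenever the competition weight $\rho$ satisfies $\E[\rho]\ne1$. It is obtained from one single-agent problem and a projection, and no weak interaction condition is needed. One of their two key assumptions is immersion, which says that private information reveals nothing about future common noise. We determine what remains of their conclusions without it.

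Our results are the following.
(i) For $n$ rounds of private signals, an MFE exists if $\E|\rho|<1$. The hidden common noise is arbitrary and may drive both liabilities and expected returns.
(ii) The MFE is unique if $\E|\rho|<1/(2n)$. If the distribution of earlier signals is disclosed at each date, $\E|\rho|<1/2$ suffices.
(iii) The three constants $1$, $1/(2n)$ and $1/2$ are optimal. Results (i)--(iii) form Theorem~\ref{thm:main}.
(iv) For signals arriving with bounded intensity, existence can fail however small the competition weight, the risk aversion, the claim and the horizon are (Theorem~\ref{thm:breakdown}).
(v) In the same model the quadratic hedging game, which \cite{BH} derive as the limit for vanishing risk aversion, has a unique MFE (Proposition~\ref{prop:quadratic}).

Existence cannot be proved by contraction on the whole range in (i), since uniqueness fails there. Our main device is a recentring of the agents' certainty equivalents. It turns the equilibrium conditions into a system in which the feedback within a round has size $\E|\rho|$ instead of $2\E|\rho|$, and in which bounds propagate backwards from round to round. We solve this system by a set-valued backward induction of the kind used for dynamic games in \cite{MP,HS}. This step needs finitely valued signals, or signals with densities together with some payoff-irrelevant randomness in prices. We do not know whether that restriction can be removed. The proof of (iv) rests on a multiplier effect. The hedges of informed agents are a liability for uninformed ones, and this liability is hedged in turn by those who were informed one round earlier.

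Portfolio games with relative performance concerns are studied in \cite{ET,LZ,BG}. For random coefficients, well-posedness is obtained under weak interaction in \cite{FZ,TZ}; see also \cite{HSZ}. Frei and dos Reis \cite{FdR} gave an example without equilibrium, for agents with different trading constraints. It relies on data that are not small, as quadratic backward systems with small data are solvable \cite{Tev}. Games with an unknown drift are treated in \cite{DSZ,SZ}. The closest model with private signals is that of Bank and Sedrakjan \cite{BS}, who prove existence when signals concern an impending price jump. In our model the informational differences persist, so agents are also uncertain about their peers' past gains. For static quadratic games, dispersed information is compatible with uniqueness for all weights below one \cite{Rad,MS,AP}. Our results show that this does not carry over to dynamic hedging with exponential utility.

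Section~\ref{sec:prelim} describes the setting. Section~\ref{sec:game} states the main theorems and solves the single-agent problem. Section~\ref{sec:aux} introduces the auxiliary system, and Section~\ref{sec:proof} proves existence and uniqueness. Section~\ref{sec:examples} shows that the thresholds are sharp. Section~\ref{sec:breakdown} treats signals at random times and the quadratic game.

\section{Preliminaries}\label{sec:prelim}

\subsection{Stochastic basis and financial market}

It is convenient to start from a martingale measure. Let $(\Omega,\cF,\hP)$ carry a $d$-dimensional Brownian motion $\hW$ on $[0,T]$, with natural filtration $(\cW_t)$, and $\sigma$-fields $\cN^0\subseteq\cN$ independent of $\hW$. All filtrations are augmented in the usual way. The $\sigma$-field $\cN$ contains all non-Brownian randomness. Its common part $\cN^0$ may, for instance, be generated by a Poisson random measure. Put $\cH_t:=\cN\vee\cW_t$.

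The market price of risk $\varphi$ is bounded and $(\cN^0\vee\cW_t)$-predictable. The physical measure is given by
\[
\frac{\dd\PP}{\dd\hP}=\exp\Big(\int_0^T\varphi_t\,\dd\hW_t-\frac12\int_0^T|\varphi_t|^2\,\dd t\Big).
\]
Thus $\PP=\hP$ on $\cN$, and $W:=\hW-\int\varphi\,\dd t$ is a $\PP$-Brownian motion. Discounted prices follow $\dd S=\operatorname{diag}(S)\,\sigma\,\dd\hW$ with an invertible $(\cW_t)$-predictable volatility $\sigma$. As in \cite{BH}, we parametrize strategies so that their gains are $X^\theta=\int\theta\,\dd\hW$.

\subsection{Common noise and private information}

The common noise is $\cG:=\cN^0\vee\cW_T$, and population averages are given by
\[
\Pi\xi:=\E[\xi\,|\,\cG]=\hE[\xi\,|\,\cG].
\]
The two conditional expectations agree because $\dd\PP/\dd\hP$ is $\cG$-measurable.

The filtration $\mathbb F=(\cF_t)$ of the representative agent is generated by $\hW$, an $\cN$-measurable initial signal, and an $(\cH_t)$-optional integer-valued random measure whose marks are her later signals. A strategy $\theta$ is \emph{admissible} if it is $\mathbb F$-predictable and $\hE\int_0^T|\theta_t|^2\dd t<\infty$. The agent need not observe $\cN^0$. Revealing it at time $T$ would change nothing, since strategies are predictable.

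\begin{definition}\label{def:rounds}
Information arrives \emph{in $n$ rounds} if there are dates $0=t_0<\dots<t_n=T$ and $\cN$-measurable signals $\eta=(\eta_1,\dots,\eta_n)$ with values in Polish spaces such that
\[
\cF_t=\cW_t\vee\sigma(\eta_k:t_{k-1}\le t).
\]
There is \emph{disclosure} if $\Pi y$ is $\cF_{t_k}$-measurable for every $k<n$ and every bounded measurable function $y$ of $(\eta_1,\dots,\eta_k)$.
\end{definition}

The joint law of the signals and $\cN^0$ is unrestricted. Under disclosure, each agent learns at $t_k$ how the earlier signals were distributed in the population, and hence what her peers have earned so far.

We call a random variable $\xi$ \emph{dominated} if $|\xi|\le b$ for some $b\in L^2(\cW_T,\hP)$. There is then a smallest such $b$, and we write $\|\xi\|_\DD$ for its $L^2$-norm. The dominated random variables form a Banach space $\DD$, which $\Pi$ maps into itself. If the signals take finitely many values, every $\xi\in L^2(\cF_T,\hP)$ is dominated: write $\xi=\xi(\eta,\hW)$ and take $b=\max_s|\xi(s,\hW)|$, where $s$ runs through the values of positive probability.

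\section{The mean-field game of investment and hedging}\label{sec:game}

The risk aversion $\alpha$ and the competition weight $\rho$ are bounded and $\cF_0$-measurable. We assume that $\alpha$ is positive and bounded away from zero, and that $\rho$ is independent of $\cN^0$. We write
\[
\br:=\E|\rho|.
\]
The claim is $B\in L^2(\cH_T,\hP)$. Initial capital does not affect optimal strategies and is set to zero. The game is
\begin{equation}\label{MFG}
\begin{cases}
\text{1. Fix a $\cG$-measurable benchmark }F.\\
\text{2. Maximize }\E\big[-\exp\big(-\alpha(X_T^\theta-(B-\rho\Pi B)-\rho F)\big)\,\big|\,\cF_0\big]\text{ over admissible }\theta.\\
\text{3. Require }F=\Pi X_T^{\theta}\text{ for the maximizer }\theta.
\end{cases}
\end{equation}

\begin{definition}
An admissible $\theta$ is an MFE if, for $F=\Pi X_T^\theta$, it attains the essential supremum in step 2 and this supremum is a.s.\ finite. An MFE is \emph{dominated} if $X_T^\theta\in\DD$. Strategies with the same gains are identified.
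\end{definition}

We absorb the change of measure into the effective liability
\[
H:=B-\rho\Pi B+\frac1\alpha\log\frac{\dd\PP}{\dd\hP}.
\]
Step 2 then amounts to minimizing $\hE[\exp(\alpha(H+\rho F-X_T^\theta))\,|\,\cF_0]$.

\begin{assumption}\label{ass}
Information arrives in $n$ rounds, and $\log\hE[e^{q|H|}\,|\,\cF_T]\in\DD$ for every $q>0$.
\end{assumption}

Let $\lambda$ be the law of $\eta$. Outside the range of uniqueness, we prove existence under either of two conditions.
\begin{itemize}
\item[(F)] The signals take finitely many values.
\item[(S)] The conditional law of $\eta$ given $\cN^0$ is a.s.\ absolutely continuous with respect to $\lambda$. Moreover, for each $k$ there are independent Polish-valued functions $Z_k,U_k$ of the increments of $\hW$ on $[t_{k-1},t_k]$ such that $U_k$ is uniform on $[0,1]$ and $H$ is $\cN\vee\sigma(Z_1,\dots,Z_n)$-measurable.
\end{itemize}
The first part of (S) is the information condition of Milgrom and Weber \cite{MW}. It holds automatically under (F).

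\begin{example}
1. Under (F), Assumption~\ref{ass} holds whenever $B$ has all exponential moments. Indeed, $H$ then has them too, and $\max_s\hE[e^{q|H|}\,|\,\eta=s,\hW]$ is integrable. Claims may be path-dependent, and $\varphi$ may be driven by a hidden jump process.

2. Let $\varphi$ be a bounded $\cN^0$-measurable vector, that is, an unknown drift. Let $B$ be bounded and depend on $\cN$ and on finitely many values of $\hW$. Let the signals consist of the agent's type, independent of $\cN^0$, and of functions of $\cN^0$ observed with independent nondegenerate Gaussian errors. Then $H\in\DD$, so Assumption~\ref{ass} holds. Condition (S) holds with $U_k$ read off a Brownian bridge between two sampling dates.
\end{example}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item If $\br<1$ and (F) or (S) holds, the game \eqref{MFG} has a dominated MFE.
\item If $\br<1/(2n)$, there is exactly one dominated MFE, for arbitrary signals. Under (F), there is exactly one MFE whenever $\br\le1/(2n)$.
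\item With disclosure, there is at most one dominated MFE if $\br<1/2$. With disclosure and (F), there is exactly one MFE whenever $\br\le1/2$.
\item These bounds are sharp for every $n$, already under (F) with constant $\alpha,\rho$ and bounded $B$. For every $\rho\ge1$ some game has no MFE. For every $\rho$ with $|\rho|>1/(2n)$ some game has more than one. For every $\rho$ with $|\rho|>1/2$ some game with disclosure has more than one.
\end{enumerate}
\end{theorem}

The second main result shows that existence can be lost altogether when the number of signals is finite but not bounded.

\begin{theorem}\label{thm:breakdown}
For every $T>0$ there is a model with the following properties.
\begin{enumerate}
\item We have $d=1$, $\varphi=0$ and $|B|\le1$. The filtration $\mathbb F$ is generated by $W$, a countably valued initial signal, and a random measure with finitely many marks and intensity at most one.
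\item There is an event $K\in\cF_0$ of probability $1/2$, independent of $\cG$, such that for all constants $\alpha>0$ and $r\in(0,1)$ the game \eqref{MFG} with $\rho=2r\one_K$ has no MFE.
\end{enumerate}
There is also a model as in part 1 in which, for every constant weight $\rho\in(0,1)$, no MFE exists once $\alpha$ is large enough.
\end{theorem}

\begin{remark}
Scaling $B$ has the same effect as scaling $\alpha$, so part 2 includes arbitrarily small claims. Under immersion none of these phenomena occurs. In that case $\Pi$ maps attainable gains to attainable gains, and the equilibrium wealth is $X^B_T+\frac{\rho}{1-\E[\rho]}\Pi X^B_T$, where $X^B$ is optimal for $F=0$ \cite{BH}.
\end{remark}

We impose Assumption~\ref{ass} until the end of Section~\ref{sec:examples}. Note that $\cF_{t_k-}=\cW_{t_k}\vee\sigma(\eta_1,\dots,\eta_k)$ and $\cF_{T-}=\cF_T$. Define
\[
\Gamma_k(\xi):=\frac1\alpha\log\hE\big[e^{\alpha\xi}\,\big|\,\cF_{t_k-}\big],\qquad \hE_k:=\hE[\,\cdot\,|\,\cW_{t_k}].
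\]
The certainty equivalent $\Gamma_k$ is monotone, commutes with adding $\cF_{t_k-}$-measurable variables, and satisfies $\Gamma_k\circ\Gamma_{k+1}=\Gamma_k$. In particular,
\begin{equation}\label{nonexp}
|\xi-\xi'|\le b\ \text{ with $b$ being $\cF_{t_k-}$-measurable}\quad\Longrightarrow\quad|\Gamma_k(\xi)-\Gamma_k(\xi')|\le b.
\end{equation}

\begin{lemma}\label{lem:eps}
For every $\epsilon>0$ there is $h\ge0$ in $L^2(\cW_T,\hP)$ such that
\[
|\Gamma_n(H+\rho F)-\Gamma_n(\rho F)|\le h+\epsilon b
\]
whenever $|F|\le b$ with $b$ finite and $\cW_T$-measurable. Under (S), $h$ can be taken as a function of $Z_1,\dots,Z_n$.
\end{lemma}

\begin{proof}
Let $\widetilde\E$ denote the conditional expectation given $\cF_T$ with the weight $e^{\alpha\rho F}/\hE[e^{\alpha\rho F}|\cF_T]$. This weight is at most $e^{2\|\alpha\rho\|_\infty b}$. The difference to be estimated is $\alpha^{-1}\log\widetilde\E[e^{\alpha H}]$. For $q\ge\|\alpha\|_\infty$, Jensen's inequality bounds its modulus by
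\[
\frac1q\log\widetilde\E\big[e^{q|H|}\big]\le\frac1q\log\hE\big[e^{q|H|}\,\big|\,\cF_T\big]+\frac{2\|\alpha\rho\|_\infty}{q}\,b .
\]
Choose $q$ large, and let $h$ be the $\lambda$-essential supremum of the first term over the signal values.
\end{proof}

The next result is the backward recursion for semi-complete models in \cite{Bec}. We include the short proof.

\begin{proposition}[Single-agent problem]\label{prop:single}
For $F\in\DD$ define
\begin{equation}\label{recursion}
V_n:=\Gamma_n(H+\rho F),\qquad Y_{k-1}:=\hE[V_k\,|\,\cF_{t_{k-1}}]\ \ (k\le n),\qquad V_k:=\Gamma_k(Y_k)\ \ (k<n).
\end{equation}
Step 2 of \eqref{MFG} has a unique solution, and its value is finite. The optimal gain in round $k$ is $x_k(F):=V_k-Y_{k-1}\in\DD$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:eps}, $|V_n|\le b$ for some $b\in L^2(\cW_T,\hP)$. Induction gives $|V_k|,|Y_k|\le\hE_kb$. By martingale representation on each $[t_{k-1},t_k]$, the admissible terminal gains are exactly the sums $\sum_kx_k'$ with $x_k'\in L^2(\cF_{t_k-},\hP)$ and $\hE[x_k'|\cF_{t_{k-1}}]=0$. Jensen's inequality gives
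\[
\hE\big[e^{\alpha(V_k-x_k')}\,\big|\,\cF_{t_{k-1}}\big]\ge e^{\alpha Y_{k-1}},
\]
with equality if and only if $x_k'=x_k(F)$. Apply this for $k=n,\dots,1$, alternating with the definition of $V_k$. We obtain $\hE[e^{\alpha(H+\rho F-\sum_kx_k')}|\cF_0]\ge e^{\alpha Y_0}$, with equality if and only if $x_k'=x_k(F)$ for all $k$.
\end{proof}

Dominated equilibria therefore correspond one-to-one to the solutions $F\in\DD$ of
\begin{equation}\label{fixed}
F=\sum_{k=1}^n\Pi x_k(F).
\end{equation}

\section{Transformation to an auxiliary system}\label{sec:aux}

A direct estimate of \eqref{fixed} loses the factor $2n\br$. To avoid this loss, we use that $V_k$ matters for $x_k$ only up to an $\cF_{t_{k-1}}$-measurable term, and we let that term depend on the solution. The new unknowns are $\cF_{t_k-}$-measurable variables $y_k\in\DD$. Given these, put
\[
v_k:=\hE[y_k\,|\,\cF_{t_{k-1}}],\qquad F_k:=\sum_{j\le k}\Pi(y_j-v_j),\qquad F_0:=0,
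\]
and consider the system
\begin{equation}\label{aux}
\begin{cases}
y_k=\Gamma_k\big(v_{k+1}+\rho(F_k-\Pi v_{k+1})\big)-\Gamma_k\big(\rho(F_{k-1}-\Pi v_k)\big),&k<n,\\[2pt]
y_n=\Gamma_n\big(H+\rho F_n\big)-\Gamma_n\big(\rho(F_{n-1}-\Pi v_n)\big).
\end{cases}
\end{equation}

\begin{proposition}\label{prop:aux}
If $(y_k)$ solves \eqref{aux}, then the variables $y_k-v_k$ are the gains per round of a dominated MFE.
\end{proposition}

\begin{proof}
Let $g_k:=\Gamma_k(\rho(F_{k-1}-\Pi v_k))$. The argument of $\Gamma_k$ is $\cH_{t_{k-1}}$-measurable, and the later increments of $\hW$ are independent of $\cH_{t_{k-1}}$. Hence $g_k$ is $\cF_{t_{k-1}}$-measurable.

We claim that \eqref{recursion} with $F=F_n$ yields $V_k=y_k+g_k$. For $k=n$ this is the last equation in \eqref{aux}. If it holds for $k+1$, then $Y_k=v_{k+1}+g_{k+1}$. The properties of $\Gamma_k$ now give
\[
V_k=\Gamma_k(v_{k+1}+g_{k+1})=\Gamma_k\big(v_{k+1}+\rho(F_k-\Pi v_{k+1})\big)=y_k+g_k .
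\]
Consequently $x_k(F_n)=y_k-v_k$, and $F_n$ solves \eqref{fixed}.
\end{proof}

The advantage of \eqref{aux} lies in the identity
\begin{equation}\label{key}
F_k-(F_{k-1}-\Pi v_k)=\Pi y_k .
\end{equation}
Both the past benchmark and the mean $v_k$ cancel when the two arguments of $\Gamma_k$ are compared. For $\br<1$ put $\kappa:=|\rho|+1-\br$. Since $\rho$ is independent of $\cG$ under $\hP$, we have $\Pi\kappa=1$.

\begin{lemma}\label{lem:bounds}
Let $\br<1$. There are $b_k\ge0$ in $L^2(\cW_{t_k},\hP)$ with the following property, where $\bar b_k:=\hE_{k-1}b_k$. If $|y_j|\le\kappa b_j$ and $|v_j|\le\kappa\bar b_j$ for all $j$, then the right side of the $k$-th equation in \eqref{aux} is at most $\kappa b_k$ in modulus. No relation between $y_j$ and $v_j$ is needed for this. Under (S), $b_k$ is a function of $Z_1,\dots,Z_k$.
\end{lemma}

\begin{proof}
Let $C:=(2\|\rho\|_\infty+1)/(1-\br)$. Choose $\epsilon>0$ with $2nC^{n-1}\epsilon<1-\br$, and take $h$ from Lemma~\ref{lem:eps}. We set $b_k:=C^{n-k}\hE_kb_n$, where $b_n$ solves
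\[
(1-\br)\,b_n=h+\epsilon\sum_{j=1}^nC^{n-j}\big(\hE_jb_n+\hE_{j-1}b_n\big).
\]
By the choice of $\epsilon$, a Neumann series in $L^2$ gives a nonnegative solution. Under (S) all its terms are functions of $Z_1,\dots,Z_n$.

The hypotheses imply $|\Pi y_j|\le b_j$ and $|\Pi v_j|\le\bar b_j$. For $k<n$, \eqref{nonexp} and \eqref{key} bound the right side by
\[
|\rho|b_k+(\kappa+|\rho|)\bar b_{k+1}\le|\rho|b_k+(1-\br)C\bar b_{k+1}=\kappa b_k .
\]
For $k=n$ we also use Lemma~\ref{lem:eps}, with $|F_n|\le\sum_j(b_j+\bar b_j)$. This gives the bound $|\rho|b_n+h+\epsilon\sum_j(b_j+\bar b_j)=\kappa b_n$.
\end{proof}

\section{Existence and uniqueness of the MFE}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
We solve \eqref{aux} by Lemma~\ref{lem:tree} of the appendix, with $\BB=L^2(\lambda)$. Under (F), let $w_k$ be the path of increments of $\hW$ on $[t_{k-1},t_k]$. Under (S), let $w_k=(Z_k,U_k)$.

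Since $\cN$ and $\hW$ are independent, the operations $\Pi$ and $\Gamma_k$ in \eqref{aux} can be computed with $w_{\le k}=(w_1,\dots,w_k)$ held fixed. They then become conditioning on $\cN^0$ and on $(\eta_1,\dots,\eta_k)$, respectively. Likewise, $v_k$ is the integral of $y_k$ over $w_k$. For fixed $w_{\le k}$ and arbitrary $y_j,v_j\in\BB$, truncate $y_j$ at $\pm\kappa b_j$ and $v_j$ at $\pm\kappa\bar b_j$. Let $\Phi_k(w_{\le k};y_{\le k},v_{\le k+1})\in\BB$ be the right side of the $k$-th equation at the truncated arguments. It is a function of the first $k$ signals. The estimates of Lemmas~\ref{lem:eps} and~\ref{lem:bounds} hold for each fixed $w$ outside one null set, on which we put $\Phi_k=0$. Thus $|\Phi_k|\le\kappa b_k$.

The map $\Phi_k$ is Borel in $w$ by Fubini's theorem. It depends on the truncated arguments only through $v_{k+1}$ and the averages $\Pi y_j,\Pi v_j$. By conditional dominated convergence, it is continuous when these converge boundedly in probability. In particular, it is continuous in $(y,v)$.

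To check the compactness hypothesis, take a sequence of truncated arguments. Along a subsequence they converge weakly$^*$ in $L^\infty(\lambda)$. Since $\Pi$ integrates against a conditional density in $L^1(\lambda)$, the averages then converge almost surely. If $v_{k+1}$ stays in a compact set, the values of $\Phi_k$ therefore have a convergent subsequence.

Lemma~\ref{lem:tree} now applies, in case (a) under (F) and in case (b) under (S). Its solution satisfies $|y_k|\le\kappa b_k$, hence $|v_k|\le\kappa\bar b_k$, so the truncation has no effect. Jointly measurable versions of $y_k$ solve \eqref{aux}, and Proposition~\ref{prop:aux} gives the MFE.
\end{proof}

Uniqueness follows from a stability estimate for each round.

\begin{lemma}\label{lem:stab}
For $F,F'\in\DD$ and $k\le n$,
\[
\big\|\Pi\big(x_k(F)-x_k(F')\big)\big\|_\DD\le2\br\,\|F-F'\|_\DD .
\]
Under (F) the inequality is strict if its right side is positive. Moreover, $x_k(F)$ does not change if an $\cF_{t_{k-1}}$-measurable element of $\DD$ is added to $F$.
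\end{lemma}

\begin{proof}
Let $b$ be the smallest $\cW_T$-measurable majorant of $|F-F'|$, let $m_k:=\hE_kb$, and write $\delta$ for differences. Induction in \eqref{recursion} gives $|\delta V_k|\le|\rho|m_k$ and $|\delta Y_{k-1}|\le|\rho|m_{k-1}$. Hence
\begin{equation}\label{dx}
|\delta x_k|\le|\rho|(m_k+m_{k-1}).
\end{equation}
Applying $\Pi$ proves the estimate.

We show that \eqref{dx} is strict on $\{\rho\ne0,\,m_k>0\}$, where also $m_{k-1}>0$. This is clear where $|\delta Y_{k-1}|<|\rho|m_{k-1}$. Where equality holds, the variable $|\rho|m_k-\sgn(\delta Y_{k-1})\,\delta V_k\ge0$ has conditional mean zero given $\cF_{t_{k-1}}$, so it vanishes. There we get $|\delta x_k|=|\rho|\,|m_k-m_{k-1}|$, and \eqref{dx} is again strict.

Under (F), let $d_k$ be the maximum of $|\delta x_k|/|\rho|$ over the finitely many signal values with $\rho\ne0$. Then $|\Pi\delta x_k|\le\br\,d_k$. Also $d_k\le m_k+m_{k-1}$, strictly on $\{m_k>0\}$. This gives the strict estimate.

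Finally, adding an $\cF_{t_{k-1}}$-measurable $\xi$ to $F$ adds $\rho\xi$ to both $V_k$ and $Y_{k-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, parts 2 and 3]
By Lemma~\ref{lem:stab}, the right side of \eqref{fixed} is Lipschitz on $\DD$ with constant $2n\br$. For $2n\br<1$, Banach's fixed point theorem applies. Under (F) every MFE is dominated. If $2n\br=1$, the strict estimate excludes two fixed points, and part 1 provides one.

Now assume disclosure. Let $F,F'$ solve \eqref{fixed}, with gains $x_j,x_j'$. By a monotone class argument, $\Pi(x_j-x_j')$ is $\cF_{t_j}$-measurable for $j<n$. Suppose that $F\neq F'$, and let $k$ be the largest index with $\Delta:=\Pi(x_k-x_k')\ne0$. Then $F-(F'+\Delta)$ is $\cF_{t_{k-1}}$-measurable, so $x_k=x_k(F'+\Delta)$. Lemma~\ref{lem:stab} gives $\|\Delta\|_\DD\le2\br\|\Delta\|_\DD$, strictly under (F) if $\br>0$. This is impossible under the stated bounds on $\br$. Existence under (F) again follows from part 1.
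\end{proof}

\section{Examples and sharpness of the thresholds}\label{sec:examples}

This section proves part 4 of Theorem~\ref{thm:main}. We take $d=1$, $\alpha=1$ and a constant $\rho$.

For $\rho=1$, take constant signals and $B=0$. If $\varphi=0$, every admissible strategy is an MFE. If $\varphi=1$, equation \eqref{fixed} implies $F=\hW_T+F$, which is impossible.

From now on let $\rho\ne1$ and $\varphi=0$. Any bounded $H$ is then the effective liability of the bounded claim $B=H+\frac{\rho}{1-\rho}\Pi H$, so it suffices to specify $H$.

\begin{example}[No equilibrium for $\rho>1$]
Let $\cN^0$ be generated by a fair sign $\Xi$. The first $n-1$ signals are constant. The last one equals $\Xi$ with probability $1/\rho$ and $0$ otherwise, as decided by an independent idiosyncratic coin. Let $\zeta:=\sgn(W_T-W_{t_{n-1}})$ and $H:=\Xi\zeta$.

In an MFE, write $x(s)$ for the last-round gain after the signal $s$. The earlier gains are public, so Proposition~\ref{prop:single} gives
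\[
x(\pm1)=\pm\zeta+\rho\Big(\frac1\rho\,x(\pm1)+\Big(1-\frac1\rho\Big)x(0)\Big).
\]
Subtracting the two equations yields $2\zeta=0$, a contradiction.
\end{example}

\begin{example}[Two equilibria for $|\rho|>1/(2n)$]\label{ex:two}
Put $R_k:=(1-3/m)^{n-k}$, where the integer $m>3$ is so large that
\begin{equation}\label{large}
2|\rho|\Big(1-\frac1m\Big)^2\sum_{k=1}^nR_k>1 .
\end{equation}
Let $Z_k$ be a function of $W_{t_k}-W_{t_{k-1}}$ that is uniform on $\{1,\dots,m\}$, and let $Z=(Z_1,\dots,Z_n)$. Let $\cN^0$ be generated by a uniform element $\Xi$ of $\mathbb S:=(\{-1,1\}\times\{1,\dots,m\})^n$. The signal vector $\eta$ equals $\Xi$ with probability $1-1/m$ and is an independent uniform element of $\mathbb S$ otherwise. Thus $\eta$ is uniform, and all posterior probabilities $p(g|s):=\PP(\Xi=g\,|\,\eta=s)$ are positive.

Write $\eta_k=(e_k,i_k)$ and define
\[
V_k^*:=e_kR_k\big(2\cdot\one_{\{Z_k=i_k\}}-1\big),\qquad Y_{k-1}^*:=\E[V_k^*\,|\,\cF_{t_{k-1}}]=-e_kR_k\Big(1-\frac2m\Big).
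\]
Our candidate for the terminal gain is
\[
X(\eta,Z):=\sum_{k=1}^n(V_k^*-Y^*_{k-1})=2\sum_{k=1}^ne_kR_k\Big(\one_{\{Z_k=i_k\}}-\frac1m\Big).
\]
By sign symmetry its population average is $F(\Xi,Z)=(1-1/m)X(\Xi,Z)$.

For each value of $Z$, \eqref{large} shows that $\rho F(\cdot,Z)$ takes values above $1$ and below $-1$. Since $|V_n^*|=1$, there is a strictly positive probability vector $q(\cdot\,|\,\eta,Z)$ on $\mathbb S$ with
\[
\sum_{g\in\mathbb S}q(g\,|\,\eta,Z)\,e^{\rho F(g,Z)}=e^{V_n^*}.
\]
For $2\le k\le n$, the variable $Y_{k-1}^*$ is a function of $\eta_k$ with values $\pm R_k(1-2/m)$, while $|V^*_{k-1}|=R_k(1-3/m)$. So there is a strictly positive probability vector $q_k(\cdot\,|\,\eta_{k-1},Z_{k-1})$ with
\[
\sum_sq_k(s\,|\,\eta_{k-1},Z_{k-1})\,e^{Y^*_{k-1}(s)}=e^{V^*_{k-1}}.
\]
Define
\[
\Lambda_k:=\sum_{j=2}^k\log\big(2m\,q_j(\eta_j\,|\,\eta_{j-1},Z_{j-1})\big),\qquad H:=\Lambda_n+\log\frac{q(\Xi\,|\,\eta,Z)}{p(\Xi\,|\,\eta)} .
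\]
Then $H$ is bounded and $\Lambda_k$ is $\cF_{t_{k-1}}$-measurable.

For the benchmark $0$, the recursion \eqref{recursion} gives $V_k=Y_{k-1}=\Lambda_k$. Hence not trading is an MFE. For the benchmark $F$, it gives $V_k=\Lambda_k+V_k^*$ and $Y_{k-1}=\Lambda_k+Y_{k-1}^*$. Hence $X\ne0$ is the terminal gain of a second MFE.
\end{example}

For $|\rho|>1/2$, place the one-round version of Example~\ref{ex:two} in the last of $n$ rounds, with constant earlier signals. This game has disclosure and two equilibria. The proof of Theorem~\ref{thm:main} is complete.

\section{Signals at random times and the limiting quadratic game}\label{sec:breakdown}

Throughout this section $\varphi=0$, so $\PP=\hP$ and $W=\hW$. In Sections~\ref{sec:cascade} and~\ref{sec:small} we take $d=1$.

\subsection{A cascade of private signals}\label{sec:cascade}

For $k\ge1$ put $u_k:=T/(2k)$ and $s_k:=T/(2k+1)$. Stage $k$ consists of the news window $I_k:=(u_{k+1},s_k]$ followed by the quiet period $J_k:=(s_k,u_k]$. Stages are thus numbered backwards in time, and stage $1$ ends at $T/2$. Trading is possible at all times.

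The common $\sigma$-field $\cN^0$ is generated by a Poisson clock of rate one and fair signs $\Xi_k$. The idiosyncratic noise consists of fair coins $c_k\in\{0,1\}$. All these are independent. Put
\[
\eps_k:=\Xi_k\sgn(W_{u_k}-W_{s_k}),\qquad q_k:=1-e^{-|I_k|}.
\]
The $\eps_k$ are independent fair signs, independent of $W$, the clock and the coins. Moreover, $(\eps_j)_{j\le k}$ is independent of $\cH_{s_k}$.

The first stage in whose window the clock rings is \emph{played}. A later stage $k$ is played if stage $k+1$ was played, $\eps_{k+1}=1$, and the clock rings in $I_k$. If stage $k$ is played, the agent receives the signal $c_k\Xi_k$ at the first ring in $I_k$. So everybody sees that the stage is played, and half of the population learns $\Xi_k$. There are no other signals. The signal times are among the rings of the clock, so their intensity is at most one, and $\cF_0$ is trivial. Let
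\[
A:=\{\text{stage $1$ is played and }\eps_1=1\}.
\]

\begin{proposition}\label{prop:cascade}
For $r\in(0,1)$ put $\gamma:=r/(4-2r)$, $h_k:=\log(4/q_k)$ and
\[
L_0:=\sum_{k\ge1}(1+\gamma)^{-k}h_k<\infty .
\]
If $L>L_0$, there is no admissible gains process $X$ such that $D:=\exp(L\one_A+r\Pi X_T-X_T)$ is integrable and $X$ minimizes $\E\exp(L\one_A+r\Pi X_T-X'_T)$ among admissible gains $X'$.
\end{proposition}

\begin{proof}
The series converges because $h_k=O(1+\log k)$. Suppose that such an $X$ exists. It is a square-integrable $(\cH_t)$-martingale. Put
\[
F_t:=\Pi X_t,\qquad D_t:=\E[D\,|\,\cF_t],\qquad \ell_t:=\log D_t-rF_t+X_t .
\]
Here $\Pi$ averages over the coins. The variable $\ell_t$ is $\cH_t$-measurable. It is integrable, since $\E[\log D|\cF_t]\le\log D_t\le D_t$.

Fix $N$, and let $S_{N+1}$ be the event that the clock rings in no $I_j$ with $j>N$. For $k\le N$ define
\[
O_k:=S_{k+1}\cap\{\text{the clock rings in }I_k\},\qquad S_k:=O_k\cap\{\eps_k=1\},\qquad G_k:=O_k\cap\{c_k=1\}.
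\]
On $O_k$ the cascade starts at stage $N$ and reaches stage $k$. On $G_k$ the agent also learns $\Xi_k$. Note that $S_1\subseteq A$. Write $x_k:=X_{u_k}-X_{s_k}$ and $e_k:=\E[x_k\,|\,S_k]$. For $k\le N+1$ let
\[
C_k:=\{\text{for all $j<k$, the clock rings in $I_j$, $\eps_j=1$ and $c_j=0$}\}.
\]
This event is independent of $\cF_{u_k}$, and $\log\PP(C_k)=-\sum_{j<k}h_j$.

\emph{Step 1: conditional means.} For $k\le N$ we claim that
\begin{align}
\E[X_T-X_{u_k}\,|\,S_1]&=\sum_{j<k}e_j, & \E[X_T\,|\,S_1]&=\sum_{j\le N}e_j,\label{mean1}\\
\E[X_T-X_{u_k}\,|\,S_k\cap G_k\cap C_k]&=0, & \E[X_T\,|\,S_{N+1}\cap C_{N+1}]&=0.\label{mean2}
\end{align}
Let $(a,s_j]$ be a window $I_j$ with $j<N$, or the interval $(0,s_N]$. Then $S_1$ is the intersection of an $\cH_a$-measurable event with $\{\eps_i=1\text{ for }i\le j\}$, and the latter event is independent of $\cH_{s_j}$. So the increment of $X$ over this interval has mean zero given $S_1$. The same holds on $(u_1,T]$. On $J_j$ the mean is $e_j$, because the conditions that $S_1$ adds to $S_j$ are independent of $(x_j,\one_{S_j})$. This proves \eqref{mean1}.

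For \eqref{mean2}, enlarge $(\cW_t)$ at time zero by the clock, the coins, $(\Xi_j)_{j\ge k}$ and $(\eps_j)_{j<k}$. These variables are jointly independent of $W$, so $W$ remains a Brownian motion. The event $C_k$ is then known at time zero. On it, the agent never sees the signs $\Xi_j$ with $j<k$ as marks, so her observations are adapted to the enlarged filtration. Hence $\one_{C_k}X$ is a martingale there. This proves \eqref{mean2}, taking $k=N+1$ for the second identity.

\emph{Step 2: what an informed agent knows.} On $O_k$ we have $\Xi_j=\sgn(W_{u_j}-W_{s_j})$ for $k<j\le N$. On $G_k$ the agent therefore knows $\Xi_N,\dots,\Xi_k$. She can reconstruct the observations she would have made for each value of the coins $c_N,\dots,c_k$, so $F_{u_k}\one_{G_k}$ is $\cF_{u_k}$-measurable.

On $G_k\cap\{\eps_k=-1\}$ she also knows at time $u_k$ that $A$ fails and that no further signals will come. On this event she can replicate $F_T-F_{u_k}$ by averaging the equilibrium strategy over the $2^{N-k+1}$ coin values, and this average is admissible. Switching at $u_k$ to $r$ times this average gives the conditional disutility $\exp(rF_{u_k}-X_{u_k})$. Optimality thus implies
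\begin{equation}\label{fail}
\ell_{u_k}\le0\quad\text{on }G_k\cap\{\eps_k=-1\}.
\end{equation}

On $S_k\cap G_k$ we have
\[
e^{\ell_{u_k}}=\E\big[\exp\big(L\one_A+r(F_T-F_{u_k})-(X_T-X_{u_k})\big)\,\big|\,\cF_{u_k}\big].
\]
Restrict this expectation to $C_k$, apply Jensen's inequality, and average over $S_k\cap G_k$. The event $S_k\cap G_k\cap C_k$ is $S_1\in\cG$ intersected with a condition on the coins. The mean of $F_T-F_{u_k}$ on it is therefore given by \eqref{mean1}. Together with \eqref{mean2} we obtain
\begin{equation}\label{succ}
\E[\ell_{u_k}\,|\,S_k\cap G_k]\ge a_k,\qquad\text{where }a_k:=L+\sum_{j<k}(re_j-h_j).
\end{equation}

\emph{Step 3: the multiplier.} No signals arrive in $J_k$. Hence every bounded $\cF_{u_k}$-measurable $\psi$ with $\E[\psi|\cF_{s_k}]=0$ is an admissible gain. Differentiating $\E[De^{-t\psi}]$ at $t=0$ gives $\E[D\psi]=0$. Thus $D_{u_k}=D_{s_k}$, that is,
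\begin{equation}\label{foc}
x_k=r\Pi x_k+\ell_{u_k}-\ell_{s_k}.
\end{equation}
Since $\E[x_k|O_k]=0$, we have $e_k=\E[x_k\eps_k|O_k]$. On $O_k\cap\{c_k=0\}$ the gain $x_k$ does not depend on $\Xi_k$, so this event contributes nothing. Therefore $2e_k=\E[x_k\eps_k|G_k]$.

We insert \eqref{foc} into this identity. Because $c_k$ is independent of $\cG$, we have $\E[\eps_k\Pi x_k|G_k]=e_k$. Because $\eps_k$ is independent of $\cH_{s_k}$, we have $\E[\eps_k\ell_{s_k}|G_k]=0$. With \eqref{fail} and \eqref{succ} it follows that
\[
(2-r)e_k=\E[\eps_k\ell_{u_k}\,|\,G_k]\ge\tfrac12a_k .
\]
Hence $a_{k+1}\ge(1+\gamma)a_k-h_k$ for $k\le N$. Since $a_1=L$, this gives $a_{N+1}\ge(1+\gamma)^N(L-L_0)$.

\emph{Step 4: conclusion.} The event $S_{N+1}\cap C_{N+1}$ has probability at least $\exp(-T-\sum_{j\le N}h_j)$. Jensen's inequality on this event and Step 1 yield
\[
\log\E[D]\ge-T+a_{N+1}\ge-T+(1+\gamma)^N(L-L_0).
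\]
As $N$ is arbitrary, $\E[D]=\infty$, a contradiction.
\end{proof}

For $B=\one_A$ and a constant weight $\rho=r$, multiplying gains by $\alpha$ turns \eqref{MFG} into the problem of Proposition~\ref{prop:cascade} with $L=\alpha(1-r)$. This proves the last assertion of Theorem~\ref{thm:breakdown}.

\subsection{Small claims and proof of Theorem~\ref{thm:breakdown}}\label{sec:small}

We now let the benchmark itself produce the large liability $L$. An independent idiosyncratic fair coin divides the population into \emph{competitors}, on the event $K$, and \emph{hedgers}. Competitors have weight $2r$ and no claim. Hedgers have weight zero.

Add to $\cN^0$ a second independent Poisson clock of rate one and independent fair signs $\Xi_j'$. For $j\ge1$ let
\[
I_j':=(T-u_j,T-s_j],\qquad J_j':=(T-s_j,T-u_{j+1}],\qquad q_j':=1-e^{-|I_j'|}.
\]
Let $\eps_j'$ be $\Xi_j'$ times the sign of the increment of $W$ over $J_j'$, and put $\eps_0':=0$. Let $M$ be the largest $m\ge0$ such that the second clock rings in each of $I_1',\dots,I_m'$. Every value of $M$ has positive probability. Since $q_j'\to0$, $M$ has all exponential moments.

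Competitors learn $M$ at time zero and then receive the signals of Section~\ref{sec:cascade}. Hedgers receive none of these. Instead, on the event $A$, they observe $\Xi_j'$ at the first ring in $I_j'$ for each $j\le M$. Their claim is $B':=\one_A\eps_M'$. With $B:=B'\one_{K^c}$, this model has the properties in part 1 of the theorem, and it does not depend on $\alpha$ or $r$.

\begin{lemma}\label{lem:hedger}
For each $\alpha>0$, the hedgers' unique optimal terminal gain is $X^h=\one_A\sum_{j\le M}\delta_j\eps_j'$, with constants $\delta_j\le1$ satisfying $\inf_j\delta_j>0$.
\end{lemma}

\begin{proof}
Consider the recursion
\[
R_j=\sqrt{f_j(1)f_j(-1)},\qquad f_j(e):=(1-q_{j+1}')e^{\alpha e}+q'_{j+1}R_{j+1}.
\]
Each step maps $[e^{-\alpha},e^\alpha]$ continuously into itself, so a diagonal argument gives a solution $(R_j)$ in this interval. Define $\delta_j$ by $e^{2\alpha\delta_j}=f_j(1)/f_j(-1)$. This ratio lies between $1+e^{-T}(1-e^{-2\alpha})$ and $e^{2\alpha}$, which gives the bounds on $\delta_j$. The gain $X^h$ is admissible, and $D':=e^{\alpha(B'-X^h)}\in L^2$.

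By construction, $e^{\mp\alpha\delta_j}f_j(\pm1)=R_j$. Iterating this identity shows that
\[
R_j=\E\Big[\exp\Big(\alpha\Big(\eps'_M-\sum_{i=j}^M\delta_i\eps_i'\Big)\Big)\,\Big|\,M\ge j\Big],
\]
where the remainder vanishes because $\prod_{i=j+1}^m(q_i'e^\alpha)\to0$. On $A\cap\{M\ge j\}$, the conditional expectation of $D'$ at the end of $J_j'$ therefore equals $R_j\exp(-\alpha\sum_{i<j}\delta_i\eps_i')$. The same then holds at the end of $I_j'$. Off this event, $D'$ is known at the end of $I_j'$ and involves no $\eps_i'$ with $i\ge j$.

Let $(\mathcal K_t)$ be $(\cW_t)$ enlarged at time zero by $A$, the second clock and the signs $\Xi'_j$. It contains the hedgers' filtration. Since $A$ is independent of $W$, the process $W$ is a $(\mathcal K_t)$-Brownian motion. By the preceding paragraph, $\E[D'|\cF_b]$ is $\mathcal K_a$-measurable if $(a,b]$ is one of the intervals $I_j'$ or $J_j'$. For $(0,T/2]$ it is constant. Summing over these intervals gives $\E[D'\psi]=0$ for every admissible terminal gain $\psi$. Since $e^{-x}>1-x$ for $x\ne0$, it follows that $\E[D'e^{-\alpha\psi}]>\E[D']$ unless $\psi=0$.
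\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:breakdown}]
Suppose that an MFE exists for some $\alpha>0$ and $r\in(0,1)$. Hedgers earn $X^h$. Let $X$ be the competitors' gains process, and let $\bar X_T$ be the average of $X_T$ over the coins $c_k$. Given $M=m$, a competitor minimizes the expectation of
\[
\exp\big(\alpha r(X^h-B')+\alpha r\bar X_T-\alpha X_T'\big)
\]
over her admissible gains $X'$. The signs $\eps_j'$ are independent of $(A,M,\bar X_T,X'_T)$. Integrating them out replaces the first term in the exponent by $L_m\one_A$, where for $m\ge1$
\[
L_m=\log\E\exp\Big(\alpha r\Big(\sum_{j\le m}\delta_j\eps_j'-\eps_m'\Big)\Big)\ge\sum_{j<m}\log\cosh(\alpha r\delta_j).
\]
By Lemma~\ref{lem:hedger}, $L_m\to\infty$. Choose $m$ with $L_m>L_0$. The event $K\cap\{M=m\}$ is an atom of $\cF_0$ with positive probability, and it is independent of the model of Section~\ref{sec:cascade}. On this event, $\alpha X$ has the properties excluded by Proposition~\ref{prop:cascade}.
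\end{proof}

The hedgers' contribution to the benchmark is bounded by $M+1$ and has all exponential moments. The infinite disutility is created by the competitors' reactions to one another.

\subsection{The mean-field game of quadratic hedging}

In the quadratic game, the agent minimizes $\E|X_T^\theta-B-\rho F|^2$, and consistency requires $F=\Pi(X_T^\theta-B)$. Under immersion this game is the limit of \eqref{MFG} as $\alpha\to0$ \cite{BH}. The following Hilbert space argument is the one familiar from quadratic team problems \cite{Rad}.

\begin{proposition}\label{prop:quadratic}
Let $\varphi=0$ and $\E[\rho^+]<1$. For every filtration as in Section~\ref{sec:prelim} and every $B\in L^2$, the quadratic game has a unique MFE.
\end{proposition}

\begin{proof}
Let $Q$ be the orthogonal projection of $L^2$ onto the closed subspace of admissible terminal gains. It commutes with multiplication by bounded $\cF_0$-measurable variables. The best response to $F$ is thus $QB+\rho QF$, and the consistency condition reads
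\[
F-\Pi(\rho QF)=\Pi(QB-B)\quad\text{in }L^2(\cG).
\]
Since $\rho$ is independent of $\cG$,
\[
\E[F\,\Pi(\rho QF)]=\E[\rho(QF)^2]\le\E\big[\big(Q(\sqrt{\rho^+}F)\big)^2\big]\le\E[\rho^+]\,\E[F^2].
\]
The operator on the left of the consistency condition is therefore bounded and coercive, hence invertible.
\end{proof}

In the model of Theorem~\ref{thm:breakdown}, the quadratic game is thus well-posed for every $r\in(0,1)$, although none of the exponential games has an equilibrium.

\appendix
\section{Appendix}

The next lemma follows the backward and forward induction of \cite{MP,HS}. Besides the Kakutani--Fan--Glicksberg fixed point theorem, its proof uses three standard facts.
\begin{itemize}
\item[(M1)] If a Borel subset of a product of Polish spaces has compact sections, then the section depends on the parameter in a Borel way \cite[Thm.~28.8]{Kec}.
\item[(M2)] A Borel subset of such a product with nonempty sections has a universally measurable selection \cite[Thm.~18.1]{Kec}. It thus has a Borel selection outside a null set of any given probability measure.
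\item[(M3)] Let $\Sigma$ be a measurable, integrably bounded map into the nonempty compact subsets of a separable Hilbert space. If $\langle e,v\rangle\le\int\max_{y\in\Sigma}\langle e,y\rangle\,\dd P$ for all $e$, then $v$ is the integral of a selection of the closed convex hull of $\Sigma$ \cite[Thm.~V.14]{CV}. In finite dimension and for atomless $P$, it is the integral of a selection of $\Sigma$ itself \cite{Aum}.
\end{itemize}

\begin{lemma}\label{lem:tree}
Let $w_1,\dots,w_n$ be independent random elements of Polish spaces with laws $P_1,\dots,P_n$, and let $\BB$ be a separable Hilbert space. For $k\le n$ let $\Phi_k(w_{\le k};y_{\le k},v_{\le k+1})\in\BB$ be Borel in $w$ and continuous in the arguments $y_j,v_j\in\BB$, where $v_{n+1}:=0$. Assume that $\|\Phi_k\|\le\beta_k(w_{\le k})$ with $\beta_k$ integrable. Assume also that, for fixed $w_{\le k}$, the values of $\Phi_k$ form a relatively compact set when $v_{k+1}$ is restricted to a compact set. Finally, suppose that either
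\begin{itemize}
\item[(a)] $\BB$ is finite-dimensional and each $P_k$ is atomless, or
\item[(b)] $w_k=(Z_k,U_k)$ with $U_k$ uniform on $[0,1]$ and independent of $Z_k$, and the $\Phi_k$ and $\beta_k$ do not depend on the $U_j$.
\end{itemize}
Then there are Borel functions $y_k(w_{\le k})$ such that, with $v_k:=\int y_k\,P_k(\dd w_k)$, we have $y_k=\Phi_k(w_{\le k};y_{\le k},v_{\le k+1})$ a.s.\ for all $k$.
\end{lemma}

\begin{proof}
We may assume that $\int\beta_k\,\dd P_k$ is finite for every $w_{<k}$. To arrange this, set $\Phi_j$ and $\beta_j$, $j\ge k$, to zero on the exceptional null set.

\emph{Backward step.} Put $\Phi_0:=0$ and $\mathcal I_n:=\{0\}$. For $k=n,\dots,0$ define
\[
\Sigma_k(w_{\le k};y_{<k},v_{\le k}):=\big\{(y_k,v_{k+1}):\ y_k=\Phi_k,\ v_{k+1}\in\mathcal I_k\big\},
\]
where $\Phi_k$ and $\mathcal I_k$ are evaluated at $(w_{\le k};y_{\le k},v_{\le k+1})$, and for $k<n$
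\[
\mathcal I_k:=\Big\{v\in\BB:\ \langle e,v\rangle\le\int\max_{(y,v')\in\Sigma_{k+1}}\langle e,y\rangle\,P_{k+1}(\dd w_{k+1})\ \text{ for all }e\in\BB\Big\}.
\]
We show by induction that $\Sigma_k$ has nonempty values and a Borel graph, and that for fixed $w_{\le k}$ its graph is closed and its range is relatively compact.

Suppose that this holds for $k+1$. Then $\mathcal I_k$ is convex, and it contains the integral of the first component of any measurable selection of $\Sigma_{k+1}$. Its graph is Borel by (M1), since countably many $e$ suffice in the definition. For fixed $w$, the maximum under the integral is upper semicontinuous in the arguments $y_j,v_j$. By Fatou's lemma, $\mathcal I_k$ has a closed graph for fixed $w_{\le k}$.

Next, let $Q_m$ be the projection onto the orthogonal complement of the first $m$ vectors of an orthonormal basis. Let $\tau_m(w_{\le k+1})$ be the supremum of $\|Q_my\|$ over all $(y,v')$ in the range of $\Sigma_{k+1}$. This function is universally measurable, is bounded by $\beta_{k+1}$, and tends to zero as $m\to\infty$. Every $v$ in the range of $\mathcal I_k$ satisfies $\|v\|\le\int\beta_{k+1}\,\dd P_{k+1}$ and $\|Q_mv\|\le\int\tau_m\,\dd P_{k+1}\to0$. So, for fixed $w_{\le k}$, this range lies in a compact convex set $C$. All these properties are trivial for $\mathcal I_n$.

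By assumption, the values of $\Phi_k$ with $v_{k+1}\in C$ lie in a compact convex set $C'$. The fixed point theorem, applied to $(y_k,v_{k+1})\mapsto\{\Phi_k\}\times\mathcal I_k$ on $C'\times C$, shows that $\Sigma_k$ is nonempty. Its other properties follow directly from those of $\Phi_k$ and $\mathcal I_k$. In case (b), none of these sets depends on the $U_j$.

\emph{Forward step.} Every $v\in\mathcal I_k$ is the $P_{k+1}$-integral of the first component of a measurable selection of $\Sigma_{k+1}$. In case (a) this follows from (M3) and (M2). In case (b), (M3) represents $v$ by a selection of the closed convex hull of the first components that depends only on $Z_{k+1}$. Each of its values is the mean of the first component under a probability measure on the compact set $\Sigma_{k+1}$. By (M2) this measure can be chosen measurably in $Z_{k+1}$, and we sample from it using $U_{k+1}$.

Choose $(0,v_1)\in\Sigma_0$. Suppose that Borel functions $y_{\le k},v_{\le k+1}$ have been constructed with $v_{k+1}\in\mathcal I_k$ a.s. Consider the pairs $(w_{\le k},\zeta)$, with $\zeta\in L^1(P_{k+1};\BB)$, such that $\int\zeta\,\dd P_{k+1}=v_{k+1}$ and $\zeta$ is a.e.\ the first component of an element of $\Sigma_{k+1}$. The second condition says that an integrated distance vanishes, so these pairs form a Borel set by (M1). Almost all its sections are nonempty. By (M2) we obtain a selection, and we let $y_{k+1}$ be a jointly Borel version of it. Another application of (M2) gives $v_{k+2}$ with $(y_{k+1},v_{k+2})\in\Sigma_{k+1}$ a.s. After $n$ steps all the required equations hold.
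\end{proof}

\end{document}
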